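# Sharp Limits on Task Loss Under Covariance-Preserving Concept Removal

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear concept removal is often applied underneath a frozen classifier. SPLINCE protects that classifier by preserving the covariance between embeddings and task labels, and its authors ask whether this yields a guarantee on task loss. We answer the question for elliptical embeddings and an optimally trained head, under cross-entropy and other canonical losses. No covariance-preserving linear eraser improves on the excess risk of LEACE by a factor of two, and this constant is sharp. For Gaussian embeddings in which task and concept overlap in $k$ directions, the best possible factor is $2-\Theta(k^{-1/4})$. For $k\le3$, every such eraser is strictly worse than LEACE. We then construct a closed-form projection that preserves the variance of the logits instead. It always has lower risk than SPLINCE in this setting, and its worst-case guarantee is optimal among all linear erasers.

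## 1 Introduction

Post-hoc concept removal edits an embedding so that it is uncorrelated with a sensitive attribute. LEACE (Belrose et al., 2023) does this with the smallest mean squared change. SPLINCE (Holstege et al., 2025) also requires the covariance with a task label to stay fixed. The two projections share a kernel, so they are equivalent once the last layer is re-trained without regularization. They differ when that layer is frozen, as it usually is in interventions on language models.

Holstege et al. leave several questions open about this difference. They ask when SPLINCE outperforms LEACE, whether covariance is the best quantity to preserve, and whether preserving it bounds the task loss. They also ask for a variant with less distortion.

We give sharp answers for a frozen head on elliptical embeddings. The starting point is that an eraser can keep the task covariance only by amplifying the part of the task signal that survives erasure. The risk is a convex function of the amplification factors, so comparing erasers reduces to comparing values of one convex function.

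This shows that preserving covariance can help, but by less than a factor of two. For Gaussian embeddings it cannot help unless the concept and the task both have dimension at least four. It can also hurt by an arbitrarily large factor, at any fixed angle between task and concept. A weaker amplification improves on it in every instance and has the best possible worst-case guarantee.

## 2 Related work

**Linear concept removal**: early methods project out directions found by probes or by a spectral decomposition (Ravfogel et al., 2020; Shao et al., 2023). Belrose et al. (2023) prove that LEACE minimizes distortion in every quadratic seminorm. This settles the frozen-head problem for least squares, but not for cross-entropy.

**Guarantees for a frozen head**: the closest results are Theorems 3 and 4 of Holstege et al. (2025), which report zero excess risk for SPLINCE in linear and Gaussian logistic regression on whitened data. Section 3.1 explains why that conclusion fails whenever SPLINCE differs from LEACE. Cohen and Wooldridge (2026) optimize erasers for frozen two-tower models. For a softmax objective, they give a high-temperature limit and a first-order test for the optimality of LEACE. We know of no earlier bound on the ratio of the cross-entropy costs of LEACE and SPLINCE.

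**Other costs of removal**: He et al. (2026) show that keeping a linear task signal forces leakage within task classes when the labels are associated. Samanta et al. (2026) bound from below the operator norm of a map that removes one direction and fixes another. Chowdhury et al. (2025) study the information lost under perfect erasure.

**Matching variances**: rescaling a least-squares estimate to restore the variance of its target is a known idea. It appears in constrained Bayes estimation (Louis, 1984) and in the perception-distortion trade-off (Blau and Michaeli, 2018; Freirich et al., 2021), where it at most doubles squared error. Our projection applies this idea to erasure. What is new is its optimality for task loss.

## 3 Theory

Let $x\in\mathbb R^d$ be a centered embedding, $z$ a concept and $y\in\mathbb R^m$ a task label, all with finite second moments. Write $\Sigma_{xz}$ and $\Sigma_{xy}$ for the cross-covariances. An *eraser* is a matrix $P$ with $P\Sigma_{xz}=0$. It is *covariance-preserving* if also $P\Sigma_{xy}=\Sigma_{xy}$. It need not be a projection, and it may depend on the head and on the whole distribution.

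We consider the losses
$$\ell(s,y)=A(s)-y^\top s,$$
where $A$ is $C^2$ with a bounded, positive definite Hessian. The choice $A(s)=\|s\|^2/2$ gives least squares. The choice $A(s)=\log(1+\sum_je^{s_j})$ gives cross-entropy on $m+1$ classes, with class $0$ encoded as $y=0$.

The head $(B,b)$ is assumed to minimize $\mathbb E\,\ell(Bx+b,y)$, and is then frozen. The model need not be well specified. The *excess risk* of an eraser is
$$\Delta(P)=\mathbb E\,\ell(BPx+b,y)-\mathbb E\,\ell(Bx+b,y).$$
Its natural scale is $S=\operatorname{tr}(B\Sigma_{xy})$. This is exactly the increase in risk when $x$ is replaced by an independent copy, that is, the cost of ablating the whole embedding by resampling.

After restricting to the span of $x$, whitening changes neither $\Delta$, nor $S$, nor the constraints. We therefore take $\operatorname{Cov}(x)=I$. If $W$ is the whitening matrix, an eraser $P$ acts on the original embedding as $W^{-1}PW$. We call $x$ *elliptical* if its whitened law is invariant under orthogonal maps. Examples are Gaussian laws and multivariate $t$ laws with finite variance.

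Let $\mathcal Z=\operatorname{colsp}(\Sigma_{xz})$ and $\mathcal Y=\operatorname{colsp}(\Sigma_{xy})$. We assume $\mathcal Z\cap\mathcal Y=\{0\}$, so that SPLINCE exists. We also assume that the two spaces are not orthogonal, so that it differs from LEACE. Let $\Pi$ be the orthogonal projection onto $\mathcal Z^\perp$. Choose an orthonormal basis $e_1,\dots,e_r$ of $\mathcal Y$ such that
$$e_i^\top\Pi e_j=c_i^2\delta_{ij},\qquad 0<c_1\le\dots\le c_k<1=c_{k+1}=\dots=c_r.$$
The numbers $c_1,\dots,c_k$ are the sines of the acute principal angles between $\mathcal Y$ and $\mathcal Z$. We call $k$ the *overlap*. It satisfies $1\le k\le\min(\dim\mathcal Y,\dim\mathcal Z)$.

### 3.1 Three projections with the same kernel

The vectors $u_i=\Pi e_i/c_i$, for $i\le r$, are orthonormal in $\mathcal Z^\perp$. The vectors $a_i=(I-\Pi)e_i/\sqrt{1-c_i^2}$, for $i\le k$, are orthonormal in $\mathcal Z$. For $\sigma\in\mathbb R^k$ define
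$$P_\sigma=\Pi+\sum_{i\le k}\frac{\sigma_i-c_i}{\sqrt{1-c_i^2}}\;a_iu_i^\top. \tag{1}$$
Since $\Pi P_\sigma=\Pi$ and $P_\sigma\Pi=P_\sigma$, this is a projection with kernel $\mathcal Z$. It satisfies $P_\sigma^\top e_i=\sigma_iu_i$ for $i\le k$, so the $i$th task coordinate has variance $\sigma_i^2$ after the edit. Three choices matter.

1. **LEACE** has $\sigma_i=c_i$, so that $P_\sigma=\Pi$.
2. **SPLINCE** has $\sigma_i=1/c_i$. This projection fixes both $\mathcal Y$ and $(\mathcal Y+\mathcal Z)^\perp$, so it has the range specified in Theorem 1 of Holstege et al. (2025).
3. **The variance-preserving projection** $P_{\rm V}$ has $\sigma_i=1$. It is computed from the same three covariance matrices as SPLINCE.

We denote their excess risks by $\Delta_{\rm L}$, $\Delta_{\rm S}$ and $\Delta_{\rm V}$. We also put $p_i=e_i^\top\Sigma_{xy}Be_i$, so that $\sum_{i\le r}p_i=S$.

Least squares gives a first comparison, valid for every distribution. There $B=\Sigma_{xy}^\top$, $p_i=\|Be_i\|^2>0$ and $\Delta(P)=\frac12\|B(P-I)\|_F^2$. The vectors $\sigma_iu_i-e_i$ are mutually orthogonal, so
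$$\Delta_{\rm L}=\frac12\sum_{i\le k}(1-c_i^2)\,p_i\;<\;\frac12\sum_{i\le k}\frac{1-c_i^2}{c_i^2}\,p_i=\Delta_{\rm S}.$$

This reverses the comparison reported by Holstege et al., and the cause is a transpose. For a head $\beta$, their calculation uses the score $x^\top P\beta$, whereas the edit $x\mapsto Px$ has score $x^\top P^\top\beta$. The scores agree if $P$ is an orthogonal projection, as their Theorem 4 assumes. In that case, on whitened data, SPLINCE equals LEACE.

### 3.2 The best possible guarantee on task loss

Our first result bounds what any covariance-preserving eraser can achieve, whatever distortion it is allowed.

**Theorem 1.** *Let $x$ be elliptical. Then every $p_i$ is positive, and the following hold.*

*(a) $\Delta_{\rm V}=\sum_{i\le k}(1-c_i)p_i\le(1-c_1)S$, and $\Delta_{\rm L}\le(1-c_1^2)S$.*

*(b) Every covariance-preserving eraser $P$ satisfies*
$$\Delta(P)\;\ge\;\Delta_{\rm S}\;\ge\;\frac{\Delta_{\rm V}}{c_k}\;\ge\;\frac{\Delta_{\rm L}}{c_k(1+c_k)}.$$
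*In particular, $\Delta(P)>\Delta_{\rm V}$ and $\Delta(P)>\Delta_{\rm L}/2$.*

*(c) For every $M\succeq0$, $\;\mathbb E\|P_{\rm V}x-x\|_M^2\le2\,\mathbb E\|\Pi x-x\|_M^2$.*

Appendix A.1 contains the proof. The formula for $\Delta_{\rm V}$ is exact because $P_{\rm V}$ leaves the law of the logits unchanged, so only the linear term of the loss moves.

The worst-case bounds in (a) and the comparisons in (b) cannot be improved. In a *Gaussian softmax problem*, $x$ is Gaussian, $y$ and $z$ are drawn from softmax models with affine logits, and the loss is cross-entropy.

**Theorem 2.** *Fix $c\in(0,1)$ and $\delta>0$.*

*(a) For every sufficiently large $k$, there is a Gaussian softmax problem with $k+1$ classes and $c_1=\dots=c_k=c$ in which every eraser satisfies $\Delta(P)\ge(1-c-\delta)S$, and*
$$\Delta_{\rm L}\ge(1-c^2-\delta)S,\qquad \Delta_{\rm S}\le(1/c-1+\delta)S.$$

*(b) There is a Gaussian softmax problem with binary $y$ and $z$, and $c_1=c$, in which $\Delta_{\rm S}\ge S/\delta$.*

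We prove this in Appendix A.2. Together, the two theorems determine the worst case over all elliptical problems with $c_1\ge c$.

| Eraser | Supremum of $\Delta/S$ |
|---|---|
| Best eraser for each problem | $1-c$ |
| Variance-preserving projection | $1-c$ |
| LEACE | $1-c^2$ |
| SPLINCE, or any covariance-preserving eraser | $\infty$ |

They also show that the supremum of $\Delta_{\rm L}/\Delta_{\rm S}$ over problems with $c_k=c$ is exactly $c(1+c)$. Thus SPLINCE beats LEACE on some such problem if and only if $c>(\sqrt5-1)/2$, an angle of about $38.2^\circ$. It never wins when all the acute angles are smaller than this.

### 3.3 When can preserving covariance help?

The examples in Theorem 2(a) have a large overlap, and this is necessary. Let $\rho_k$ be the supremum of $\Delta_{\rm L}/\Delta(P)$ over all problems with Gaussian $x$ and overlap at most $k$, all losses of the form above, and all covariance-preserving erasers $P$.

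**Theorem 3.** *(a) If $x$ is Gaussian and $k\le3$, every covariance-preserving eraser has $\Delta(P)>\Delta_{\rm L}$.*

*(b) For every $k\ge1$,*
$$2-842\,k^{-1/4}\;\le\;\rho_k\;\le\;2-\tfrac1{11}\,k^{-1/4}.$$
*The lower bound already holds for SPLINCE on Gaussian softmax problems.*

The proof is in Appendix A.3. Part (a) covers every concept with at most four values, whatever the task. It also covers every task with at most four classes, whatever the concept.

To see why dimension matters, consider $\mathbb E A(s)$ as a function of the scale of the centered logits. SPLINCE approaches the factor two when this function is nearly flat below the original scale and nearly linear above it. Gaussian averaging rounds off such a corner over a width of order $k^{-1/2}$. An amplification by $1+h$ then falls short of the factor two by order $h+k^{-1/2}/h$, which is smallest at $h\approx k^{-1/4}$.

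## 4 An example outside the elliptical family

For cross-entropy, some assumption on the shape of the embeddings is needed.

**Proposition 4.** *There are a distribution of $(x,z)$ on three points and a family of well-specified binary logistic tasks along which $\Delta_{\rm S}\to0$ and $\Delta_{\rm L}\to\infty$.*

The example, given in Appendix A.4, has a rare and well-separated class inside one concept group. LEACE pulls that class across the frozen decision boundary, while SPLINCE leaves its logit unchanged.

## 5 Discussion and Limitations

Our results concern population risk on the distribution used to fit the eraser. The eraser is linear on centered data, and the head, including its intercept, is optimal and frozen. Nonlinear erasers and regularized re-training are outside this setting.

The theorems therefore do not contradict the experiments of Holstege et al. (2025). Every concept in those experiments has dimension at most two. By Theorem 3(a), their gains cannot be explained by the frozen-head risk in a Gaussian model. Possible explanations include clustered embeddings, as in Proposition 4, regularization, heads that are not optimal for the task, and the shift in the test distribution.

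We have not evaluated $P_{\rm V}$ empirically. Its advantage over LEACE is a worst-case one, and LEACE remains better for least squares. We also leave open the smallest $k$ for which $\rho_k>1$.

## 6 Conclusion

For a frozen optimal head on elliptical embeddings, preserving task covariance saves less than half of the excess risk of LEACE and can cost arbitrarily more. On Gaussian embeddings the factor two is approached at rate $k^{-1/4}$, and nothing is saved when $k\le3$. Preserving the variance of the logits always does better than preserving their covariance with the label, and no linear eraser has a stronger worst-case guarantee.

## A Proofs of theorems

The bounded Hessian and finite second moments justify differentiating under the expectations below. Operations on vectors of scales are coordinatewise, and $\mathbf c=(c_1,\dots,c_k)$.

### A.1 Proof of Theorem 1

**Lemma 1.** *If $x$ is elliptical, the row space of $B$ is $\mathcal Y$, and $e^\top\Sigma_{xy}Be>0$ for every unit vector $e\in\mathcal Y$.*

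*Proof.* Let $\mathcal R$ be the row space of $B$, and let $f(x)=A(Bx+b)$. Optimality of $B$ gives
$$\Sigma_{xy}=\mathbb E\big[x\,\nabla A(Bx+b)^\top\big]. \tag{2}$$
The reflection that fixes $\mathcal R$ and negates $\mathcal R^\perp$ preserves both $Bx$ and the law of $x$. Hence $\mathcal Y\subseteq\mathcal R$.

For a unit vector $e\in\mathcal R$, put $x'=x-2(e^\top x)e$, which has the law of $x$. By (2),
$$e^\top\Sigma_{xy}Be=\mathbb E[(e^\top x)\,\partial_ef(x)]=\tfrac12\,\mathbb E\big[(e^\top x)(\partial_ef(x)-\partial_ef(x'))\big].$$
This is positive, because $Be\ne0$ makes $f$ strictly convex along $e$. No nonzero vector of $\mathcal R$ is therefore orthogonal to $\mathcal Y$, and $\mathcal R=\mathcal Y$. ∎

For $i\le r$ put $t_i=e_i^\top x$, and define
$$F(v)=A\Big(b+\sum_{i\le r}v_iBe_i\Big),\qquad G(\sigma)=\mathbb E\,F(\sigma_1t_1,\dots,\sigma_kt_k,t_{k+1},\dots,t_r).$$
The function $G$ is convex and is even in each coordinate. It is therefore nondecreasing in each coordinate on $[0,\infty)^k$.

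Let $H_{ij}=\mathbb E[t_j\,\partial_iF(t)]$. Lemma 1 and (2) give $\Sigma_{xy}Be_i=\sum_jH_{ij}e_j$. In particular $p_i=H_{ii}$, and $p_i=\partial_iG(\mathbf1)$ for $i\le k$.

**Lemma 2.** *Let $x$ be elliptical. For an eraser $P$, put $K_{ij}=e_i^\top Pu_j$ for $i,j\le r$. Then*
$$\Delta(P)\ge\mathbb E F(Kt)-G(\mathbf1)+S-\sum_{i,j}K_{ij}c_jH_{ij}. \tag{3}$$
*Equality holds for $P=P_\sigma$, and gives*
$$\Delta(P_\sigma)=G(\sigma)-G(\mathbf1)+\sum_{i\le k}(1-\sigma_ic_i)p_i. \tag{4}$$

*Proof.* The vector $P^\top e_i$ lies in $\mathcal Z^\perp$, which is the orthogonal sum of $\operatorname{span}(u_1,\dots,u_r)$ and $\mathcal N=(\mathcal Y+\mathcal Z)^\perp$. Write $P^\top e_i=\sum_jK_{ij}u_j+n_i$ with $n_i\in\mathcal N$. Put $g_i=u_i^\top x$ and $\nu_i=n_i^\top x$. By Lemma 1, $A(BPx+b)=F(Kg+\nu)$.

Negating $\mathcal N$ shows that $(g,\nu)$ and $(g,-\nu)$ have the same law. Also, $g$ and $t$ have the same law, since both are coordinates of $x$ in an orthonormal frame. Convexity gives $\mathbb EF(Kg+\nu)\ge\mathbb EF(Kt)$.

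Since $u_j^\top e_l=c_j\delta_{jl}$, the linear term of the loss is
$$\mathbb E[y^\top BPx]=\sum_i(P^\top e_i)^\top\Sigma_{xy}Be_i=\sum_{i,j}K_{ij}c_jH_{ij}.$$
Before the edit this term equals $S$, which proves (3). For $P_\sigma$, every $n_i$ vanishes and $K=\operatorname{diag}(\sigma,1,\dots,1)$. This gives (4). ∎

*Proof of Theorem 1.* Lemma 1 gives $p_i>0$. With sums over $i\le k$, equation (4) yields
$$\begin{aligned}
\Delta_{\rm V}&=\sum(1-c_i)p_i,\\
\Delta_{\rm S}&=G(1/\mathbf c)-G(\mathbf1),\\
\Delta_{\rm L}&=\sum(1-c_i^2)p_i-\big(G(\mathbf1)-G(\mathbf c)\big).
\end{aligned} \tag{5}$$
Monotonicity and convexity of $G$ imply, respectively,
$$\Delta_{\rm L}\le\sum(1-c_i^2)p_i\le(1+c_k)\Delta_{\rm V},\qquad \Delta_{\rm S}\ge\sum(1/c_i-1)p_i\ge\Delta_{\rm V}/c_k.$$
Part (a) follows because $\sum_{i\le k}p_i\le S$.

If $P$ is covariance-preserving, then $\delta_{ij}=e_i^\top Pe_j=K_{ij}c_j$. Thus $P$ has the same matrix $K$ as SPLINCE, and Lemma 2 gives $\Delta(P)\ge\Delta_{\rm S}$. This proves (b).

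By (1), the covariance of $x-P_{\rm V}x$ is
$$(I-\Pi)+\sum_{i\le k}\frac{1-c_i}{1+c_i}\,a_ia_i^\top\;\preceq\;2(I-\Pi).$$
Taking the trace against $M$ proves (c). ∎

### A.2 Proof of Theorem 2

The next lemma turns piecewise affine functions into classification problems.

**Lemma 3.** *Let $f_1,\dots,f_m$ be distinct nonconstant affine functions on $\mathbb R^k$ whose gradients span $\mathbb R^k$. Let $F_0=\max(0,f_1,\dots,f_m)$ and $\mathbf c\in(0,1)^k$. For every $\lambda>0$ there is a Gaussian softmax problem with $m+1$ classes, a concept with $k+1$ values, $r=k$, sines $\mathbf c$, and*
$$F=\log\Big(1+\sum_je^{\lambda f_j}\Big).$$
*As $\lambda\to\infty$, we have $G(\sigma)/\lambda\to G_0(\sigma):=\mathbb EF_0(\sigma t)$ and $p_i/\lambda\to\mathbb E[t_i\partial_iF_0(t)]$.*

*Proof.* Let $x\sim N(0,I_{2k})$, let $e_1,\dots,e_{2k}$ be the standard basis, and let $t$ be the first $k$ coordinates of $x$. Draw $y$ from the softmax model with logits $(0,\lambda f_1(t),\dots,\lambda f_m(t))$. Draw $z$ from the one with logits $(0,a_1^\top x,\dots,a_k^\top x)$, where
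$$a_i=\sqrt{1-c_i^2}\,e_i+c_ie_{k+i}.$$

The true logits minimize cross-entropy. Lemma 1, applied to each label in turn, gives $\mathcal Y=\operatorname{span}(e_1,\dots,e_k)$ and $\mathcal Z=\operatorname{span}(a_1,\dots,a_k)$. Hence $e_i^\top\Pi e_j=c_i^2\delta_{ij}$ for $i,j\le k$.

Finally, $0\le F/\lambda-F_0\le\log(m+1)/\lambda$. The gradients $\nabla F/\lambda$ are uniformly bounded. They converge to $\nabla F_0$ wherever the maximizing piece is unique, which is almost everywhere. Dominated convergence gives both limits. ∎

*Proof of Theorem 2(a).* Let $N=\max_{i\le k}t_i$ and $\mu=\sqrt{2\log k}$. We use the standard fact that $N/\mu\to1$ in $L^1$ as $k\to\infty$. Fix $0<\varepsilon<\min(\delta,1)$, and apply Lemma 3 with all $c_i=c$ to
$$F_0(t)=\big(N-(1-\varepsilon)\mu\big)_+.$$
As $k\to\infty$,
$$\frac{G_0(\mathbf1)}\mu\to\varepsilon,\qquad\frac{G_0(1/\mathbf c)}\mu\to\frac1c-1+\varepsilon,$$
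and
$$\frac1\mu\sum_i\mathbb E[t_i\partial_iF_0]=\frac1\mu\,\mathbb E\big[N\,\mathbf 1\{N>(1-\varepsilon)\mu\}\big]\to1.$$
For large $k$, and then large $\lambda$, we therefore have $G(\mathbf1)\le\delta S$ and $\Delta_{\rm S}\le(1/c-1+\delta)S$. Since $G(\mathbf c)\ge0$, equation (5) also gives $\Delta_{\rm L}\ge(1-c^2-\delta)S$.

Now let $P$ be any eraser. Because $F$ is nonnegative and convex,
$$F(Kt)\ge cF(Kt)\ge c\big[F(t)+\nabla F(t)^\top(Kt-t)\big].$$
The right side has expectation $c\,[G(\mathbf1)+\sum K_{ij}H_{ij}-S]$. Substituting in (3) cancels the terms containing $K$ and leaves
$$\Delta(P)\ge(1-c)\big(S-G(\mathbf1)\big)\ge(1-c-\delta)S.\qquad∎$$

*Proof of Theorem 2(b).* Apply Lemma 3 with $k=1$ to $F_0(t)=(t-\theta)_+$. Then $G_0'(\sigma)=\varphi(\theta/\sigma)$, where $\varphi$ is the standard normal density. Hence
$$\lim_{\lambda\to\infty}\frac{\Delta_{\rm S}}S=\int_1^{1/c}\exp\Big(\frac{\theta^2}2(1-\sigma^{-2})\Big)\,d\sigma,$$
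which tends to infinity with $\theta$. ∎

### A.3 Proof of Theorem 3

By Theorem 1(b), it suffices to consider SPLINCE. Part (a) and the upper bound in (b) both use the following limit on how quickly the slopes of $G$ can change.

**Lemma 4.** *Let $x$ be Gaussian. There are finite numbers $q_{ij}\ge0$ such that, for all $i\le k$ and $\sigma\in(0,\infty)^k$,*
$$\log\frac{\partial_iG(\sigma)}{p_i}\;\ge\;\frac12\sum_{j\le k}q_{ij}(1-\sigma_j^{-2})-\sum_{j\le k,\;j\ne i}\log\sigma_j.$$

*Proof.* Gaussian integration by parts, followed by a change of density, gives
$$\partial_iG(\sigma)=\sigma_i\,\mathbb E\Big[\partial_i^2F(t)\prod_{j\le k}\sigma_j^{-1}e^{t_j^2(1-\sigma_j^{-2})/2}\Big].$$
In particular $p_i=\mathbb E\,\partial_i^2F(t)$. So $\partial_i^2F/p_i$ is a bounded probability density relative to the law of $t$. Jensen's inequality under this density proves the claim, with $q_{ij}=\mathbb E[t_j^2\,\partial_i^2F(t)]/p_i$. ∎

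#### Step 1: Overlap at most three

Put $\tau_j=-\log c_j$. Let $v_j(\xi)$ be $\xi$ clipped to $[-\tau_j,\tau_j]$, and let $\sigma_j(\xi)=e^{v_j(\xi)}$. As $\xi$ increases, this path runs from $\mathbf c$ to $1/\mathbf c$. By (5),
$$\Delta_{\rm S}-\Delta_{\rm L}=\sum_{i\le k}p_i\big[I_i-(1-c_i^2)\big],\qquad I_i=\int_{-\tau_i}^{\tau_i}e^\xi\,\frac{\partial_iG(\sigma(\xi))}{p_i}\,d\xi.$$

Fix $i$ and put $T=\min(\tau_i,1)$. Let $\pi$ be the probability density $e^\xi/(2\sinh T)$ on $[-T,T]$. Each $v_j$ is odd, and $0\le v_j(\xi)\le\xi$ for $\xi\ge0$. Therefore
$$\mathbb E_\pi[1-e^{-2v_j}]=\frac1{\sinh T}\int_0^T\big[\cosh\xi-\cosh(\xi-2v_j(\xi))\big]\,d\xi\ge0,$$
$$\mathbb E_\pi[v_j]=\frac1{\sinh T}\int_0^Tv_j(\xi)\sinh\xi\,d\xi\le T\coth T-1\le\frac{T^2}3.$$

Restrict the integral $I_i$ to $[-T,T]$. Jensen's inequality and Lemma 4 give
$$I_i\ge2\sinh T\,\exp\Big(\mathbb E_\pi\log\frac{\partial_iG(\sigma(\xi))}{p_i}\Big)\ge2\sinh T\;e^{-(k-1)T^2/3}.$$
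Suppose $k\le3$. If $\tau_i\le1$, this exceeds $2e^{-\tau_i}\sinh\tau_i=1-c_i^2$. If $\tau_i>1$, it is at least $2e^{-2/3}\sinh1>1$. Every summand is thus positive, which proves (a).

#### Step 2: The upper bound on $\rho_k$

The claimed bound increases with $k$, so we may assume that the overlap is exactly $k$. Set
$$\eta=\tfrac1{10}k^{-1/4},\qquad h_i=\min(1/c_i-1,\,2),\qquad w_i=\min(h_i,\,k^{-1/2}),$$
$$\alpha_i=(1-\eta w_i)^{-1/2},\qquad\beta_i=(1+w_i)^{-1/2},\qquad\gamma_i=1+h_i-\alpha_i.$$
Since $w_i\le1$ and $\eta\le1/10$, we have
$$1\le\alpha_i\le1+\eta w_i,\qquad c_i\le\beta_i\le1-w_i/4,\qquad(1-\eta)h_i\le\gamma_i\le h_i.$$

Write $X_i=\partial_iG(\alpha)/p_i$ and $Y_i=\partial_iG(\beta)/p_i$. Monotonicity, together with the tangent planes of $G$ at $\mathbf1$, $\alpha$ and $\beta$, gives
$$\Delta_{\rm S}\ge G(\mathbf1+h)-G(\mathbf1)\ge\sum_ip_i(\alpha_i-1+\gamma_iX_i),$$
$$G(\mathbf1)-G(\mathbf c)\ge G(\mathbf1)-G(\beta)\ge\sum_ip_iw_iY_i/4.$$
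By (5), it follows that $2\Delta_{\rm S}-\Delta_{\rm L}\ge\sum_ip_iQ_i$, where
$$Q_i=2(\alpha_i-1)+2\gamma_iX_i+w_iY_i/4-(1-c_i^2).$$

Add Lemma 4 at $\alpha$ to $\eta$ times Lemma 4 at $\beta$. The terms containing $q_{ij}$ cancel. Using $\sum_jw_j^2\le1$, we obtain
$$\begin{aligned}
\log X_i+\eta\log Y_i&\ge\frac12\sum_{j\ne i}\big[\log(1-\eta w_j)+\eta\log(1+w_j)\big]\\
&\ge-\frac12\Big(\eta^2+\frac\eta2\Big)\sum_jw_j^2\;\ge\;-\frac\eta2.
\end{aligned}$$

We now drop the index $i$. We have $X\ge1+\log X$, and $\log Y\le Y/v+v-2$ for every $v>0$. Hence
$$X\ge1+\tfrac32\eta-\eta v-\eta Y/v.$$
Choose $v=8\gamma\eta/w$, so that $Y$ cancels in $Q$. Since $\gamma^2/w\le h+\sqrt k\,h^2$,
$$Q\ge2h-(1-c^2)+3(1-\eta)\eta h-16\eta^2\big(h+\sqrt k\,h^2\big).$$

Next, $2h-(1-c^2)\ge\frac34h^2$. This is immediate if $h=2$. Otherwise $h=1/c-1<2$, and the left side equals $h^2(3+2h)/(1+h)^2\ge\frac79h^2$. Because $16\eta^2\sqrt k=0.16$ and $3-19\eta\ge1$, we conclude that
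$$Q\ge\eta h\ge\tfrac\eta2(1-c^2).$$

Summing with weights $p_i$ gives $2\Delta_{\rm S}-\Delta_{\rm L}\ge\frac\eta2\Delta_{\rm L}$. Thus
$$\frac{\Delta_{\rm L}}{\Delta_{\rm S}}\le\frac2{1+\eta/2}\le2-\frac{k^{-1/4}}{11}.$$

#### Step 3: The lower bound on $\rho_k$

We need a function $F_0\ge0$ that has a small mean but is rarely zero. We take a maximum over blocks of coordinates at geometrically spaced scales, with a different angle for each block.

The bound is trivial for $k<16$. Otherwise let $L=\lfloor\log_{16}k\rfloor$ and $\varepsilon=2^{-L}\le2k^{-1/4}$. Take independent standard Gaussian blocks $t^{(l)}$ of sizes $n_l=4^{2L-l}$, for $l=1,\dots,L$. Their total size is at most $k$. Define
$$\mu_l=\sqrt{2n_l/\pi},\qquad\zeta_l=\frac{\|t^{(l)}\|_1}{\sqrt{n_l}}-\mu_l,\qquad V_l=\varepsilon2^{-l}(\zeta_l+6),$$
$$F_0=\max(0,V_1,\dots,V_L).$$
Writing each $\ell_1$ norm as a maximum over sign vectors shows that Lemma 3 applies. Give every coordinate in block $l$ the sine $1/(1+h_l)$, where
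$$h_l=\frac{2^l}{\varepsilon\mu_l}\le2\varepsilon4^l.$$
The inequality uses $\mu_l\ge\frac12\varepsilon^{-2}2^{-l}$.

Each $\zeta_l$ is a centered, 1-Lipschitz function of a standard Gaussian vector, with variance $1-2/\pi$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) states that such a function satisfies $\mathbb P(\pm\zeta_l\ge v)\le e^{-v^2/2}$ for $v\ge0$.

**The active block.** Let $J\in\{0,\dots,L\}$ be the index attaining the maximum in $F_0$. Then $\mathbb P(J=0)\le e^{-18L}\le\varepsilon$. For $l\ge4$ put $j=\lfloor l/2\rfloor$. If $J=l$, one of two events occurs.

- $V_l>3\varepsilon2^{-j}$. Then $\zeta_l>3\cdot2^{l/2}-6\ge\frac32\,2^{l/2}$, which has probability at most $e^{-2^l}\le8^{-l}$.
- $V_i\le3\varepsilon2^{-j}$ for all $i\le j$. Then $\zeta_1,\dots,\zeta_j\le-3$, which has probability at most $e^{-9j/2}\le64^{-j}\le8^{1-l}$.

It follows that
$$\sum_{l\ge1}h_l\,\mathbb P(J=l)\le2\varepsilon\Big(64+9\sum_{l\ge4}2^{-l}\Big)\le132\,\varepsilon. \tag{6}$$

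**The risk of SPLINCE.** Put $R_l=1+\zeta_l/\mu_l\ge0$ and $D=\sum_l|\zeta_l|/\mu_l$. Then $|R_l-1|\le D$, and
$$\mathbb ED\le\sum_{l\le L}2\varepsilon^22^l\le4\varepsilon.$$
Multiplying block $l$ by $1+h_l$ increases $V_l$ by exactly $R_l$. Doing this for all blocks increases $F_0$ by at most $1+D$. By (5) and Lemma 3,
$$\lim_{\lambda\to\infty}\Delta_{\rm S}/\lambda\le1+4\varepsilon.$$

**The risk of LEACE.** Almost everywhere on $\{J=l\}$ with $l\ge1$, the gradient of $F_0$ is supported on block $l$, and $t^\top\nabla F_0=R_l/h_l$. On this event,
$$\sum_i(1-c_i^2)\,t_i\partial_iF_0=\frac{2+h_l}{(1+h_l)^2}\,R_l\ge2-3h_l-2D,$$
since the fraction lies between $\max(0,2-3h_l)$ and $2$. On $\{J=0\}$ the sum vanishes. By (6), its expectation is at least $2-2\varepsilon-396\varepsilon-8\varepsilon$.

Moreover, $G_0(\mathbf c)\ge0$ and $G_0(\mathbf1)\le\sum_l\mathbb E|V_l|\le7\varepsilon$. Equation (5) now gives
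$$\lim_{\lambda\to\infty}\Delta_{\rm L}/\lambda\ge2-413\varepsilon.$$
Therefore
$$\rho_k\ge\frac{2-413\varepsilon}{1+4\varepsilon}\ge2-421\varepsilon\ge2-842\,k^{-1/4}.\qquad∎$$

### A.4 Proof of Proposition 4

Let $(w,z)$ equal $(0,0)$, $(1,1)$ and $(0,1)$ with probabilities $\frac9{10}$, $\frac1{15}$ and $\frac1{30}$. Let $x$ be the centered and whitened version of $(w,z)$. Draw $y$ from the logistic model with logit $\lambda(2w-1)$, which is then the optimal head.

Since $\mathbb E[y\mid x]$ is affine in $w$, the coordinate $e_1^\top x$ is proportional to $w-\frac1{15}$. Direct calculation gives
$$\frac{\operatorname{Cov}(w,z)}{\operatorname{Var}(z)}=\frac23,\qquad c_1^2=1-\operatorname{Corr}(w,z)^2=\frac5{14}.$$
LEACE replaces $w$ by $w-\frac23(z-\frac1{10})$, which takes the values $\frac1{15},\frac25,-\frac35$ on the three points. By (1), SPLINCE multiplies the deviations of these values from $\frac1{15}$ by $c_1^{-2}$. This gives $\frac1{15},1,-\frac95$.

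The frozen decision threshold is $\frac12$, and $\mathbb P(y\ne w\mid x)\le e^{-\lambda}$. SPLINCE keeps all three points strictly on their original sides. Its risk and the original risk therefore tend to zero as $\lambda\to\infty$.

LEACE assigns the logit $-\lambda/5$ to the point $(1,1)$. Its risk is at least $(1-e^{-\lambda})\lambda/75$, which tends to infinity. ∎
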